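Claude

*Autonomous unpublished manuscript*

UDC 519.853

# OPTIMAL DETERMINISTIC USE OF A FEJÉR PROCESS FOR MINIMIZING A LINEAR FUNCTION IN HIGH DIMENSION

**Abstract.** A linear function with unit gradient is to be minimized on a convex set that is accessible only through a Fejér process. A solution lies within distance $r$ of the origin. We show that, in dimension at least $3N+1$, the best error a deterministic method can guarantee at a feasible point after $N$ complete runs of the process is exactly $r/\sqrt N$. The averaged Eremin–Mazurov method attains it. The value is the same when the process is known to be cyclic or maximal-residual relaxation for linear inequalities, with any relaxation parameter in $(0,2)$. For strongly Fejér retractions we find the exact value in dimension $n>N$, and show that it can be improved when $n<N$.

We study the problem of finding $\tilde m=\min_{x\in M}(c,x)$, where $|c|=1$ and $M\subset\mathbb R^n$ is closed and convex, for instance the solution set of the convex inequalities

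$$f_j(x)\le0\qquad(j=1,\dots,l).\tag{1}$$

Eremin and Mazurov [1] showed that a Fejér operator $\varphi$ which solves (1) also solves this problem, through the process

$$p_{k+1}=\varphi^{n_k}(p_k)-\lambda_kc.\tag{2}$$

This process never looks inside $\varphi$, and it forgets everything except the last point. We ask whether the same operator can be put to better use, by momentum, by anchoring, or by keeping everything that earlier runs have shown. When the inequalities are linear and $\varphi$ is nonexpansive, one might expect acceleration. We prove that in high dimension no deterministic method improves even the constant.

**I.** As in [1], an operator $\varphi$ is **c-Fejér** if it fixes the points of $M$, brings every other point strictly closer to each point of $M$, and has iterates $\varphi^i(p)$ converging to a point $\varphi^\infty(p)\in M$. Fix $\alpha\in(0,2)$ and put

$$\varphi_j(p)=p-\alpha\frac{f_j(p)}{|\nabla f_j(p)|^2}\nabla f_j(p)$$

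if $f_j(p)>0$, and $\varphi_j(p)=p$ otherwise. Operators of the following three types are c-Fejér [1]:

1) the $f_j$ are affine and $\varphi=\varphi_l\cdots\varphi_1$;

2) the $f_j$ are affine, not necessarily normalized, and $\varphi(p)=\varphi_j(p)$ for the least $j$ maximizing $f_j(p)$;

3) $l=1$, the function $f_1$ is convex and $C^1$, and $\varphi=\varphi_1$.

For $l=1$, all four operators listed in [1] reduce to type 3).

Let $0\le\rho<1$. We call $\psi:\mathbb R^n\to M$ a **$\rho$-retraction** if

$$|\psi(p)-y|^2\le|p-y|^2-\rho|\psi(p)-p|^2\qquad(p\in\mathbb R^n,\ y\in M).\tag{3}$$

Thus $\varphi^\infty$ is always a $0$-retraction. We shall also consider the stronger requirement that, in addition, for all $p,p'$,

$$|\psi(p)-\psi(p')|^2\le|p-p'|^2-\rho\,|(\psi(p)-p)-(\psi(p')-p')|^2.\tag{4}$$

It says that $\psi$ is nonexpansive if $\rho=0$, and averaged if $\rho>0$. Put $S(p)=(1+\rho)\psi(p)-\rho p$. We need three properties.

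1°. Inequality (3) is equivalent to $|S(p)-y|\le|p-y|$, because

$$|S(p)-y|^2-|p-y|^2=(1+\rho)\bigl(|\psi(p)-y|^2-|p-y|^2+\rho|\psi(p)-p|^2\bigr).$$

2°. If $|S(p)-x|\le|p-x|$ and $\lambda>0$, then expanding the squares gives

$$|S(p)-\lambda c-x|^2\le|p+\rho\lambda c-x|^2-2(1+\rho)\lambda\,(c,\psi(p)-x)+(1-\rho^2)\lambda^2.\tag{5}$$

3°. In the excluded case $\rho=1$, inequality (3) characterizes the metric projection, and one evaluation gives any accuracy. Indeed, for $t>0$, $q=\psi(-tc)$ and a solution $\tilde x$, we have $t(c,q-\tilde x)\le(q,\tilde x-q)\le|\tilde x|^2/4$.

**II.** We assume throughout that the problem has a solution $\tilde x$ with $|\tilde x|\le r$. A **method with $N$ calls** ($N\ge1$) knows $c$, $r$ and the class of operators, but not $M$. It chooses points $p_1,\dots,p_N$ and then an output $x$, each as an arbitrary function of the earlier replies. Methods are deterministic until Theorem 3.

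For a retraction, the reply to $p$ is $\psi(p)$. For an operator of type 1), 2) or 3), the reply is the whole **run** from $p$, that is, the points produced by all the successive steps $\varphi_j$, together with their limit. A run counts as one call, whatever its length.

A method has **accuracy** $(\varepsilon,\delta)$ on a class, where $\varepsilon,\delta\ge0$, if for every problem of the class

$$(c,x)-\tilde m\le\varepsilon,\qquad\operatorname{dist}(x,M)\le\delta.$$

**Theorem 1.** *a) Let $n\ge N+1$. A method with $N$ calls and accuracy $(\varepsilon,\delta)$ on the class of $\rho$-retractions exists if and only if*

$$\varepsilon+\delta\ \ge\ E_\rho:=\sqrt{\frac{1-\rho}{1+\rho}}\;\frac r{\sqrt N}.$$

*The same holds for the subclass in which $M$ is a polyhedron and $\psi$ satisfies (4).*

*b) Let $n\ge3N+1$, and fix $\alpha\in(0,2)$ and one of the types 1), 2), 3). In types 1) and 2) any finite $l$ is allowed. A method with $N$ calls and accuracy $(\varepsilon,\delta)$ on this class exists if and only if $\varepsilon+\delta\ge r/\sqrt N$.*

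*c) These accuracies are attained by*

$$p_1=-\rho\lambda c,\qquad p_{k+1}=(1+\rho)\bigl(\psi(p_k)-\lambda c\bigr)-\rho p_k,\qquad\lambda=\frac r{\sqrt{(1-\rho^2)N}},\tag{6}$$

*with output $x=\frac1N\sum_{k=1}^N\psi(p_k)-\delta c$. In b) one takes $\rho=0$ and $\psi=\varphi^\infty$, so that (6) is the process (2) with constant step and complete inner runs.*

**Proof.** Put $y_k=p_k+\rho\lambda c$. Then $y_1=0$ and $y_{k+1}=S(p_k)-\lambda c$. Summing (5) with $x=\tilde x$ gives

$$\frac1N\sum_{k=1}^N(c,\psi(p_k))-\tilde m\le\frac{r^2}{2(1+\rho)\lambda N}+\frac{(1-\rho)\lambda}2=E_\rho.\tag{7}$$

The mean of the points $\psi(p_k)$ lies in $M$. This proves c), and with it sufficiency in a) and b).

For necessity, let $\beta=\sqrt{(1-\rho)/(1+\rho)}$ in a), and let $\beta\in(0,1)$ be arbitrary in b). Put $H=\beta r/\sqrt N$. Given a method, we construct two problems of the class, with optimal values $b=0$ and $b=H$, on which it receives the same replies. Its common output then satisfies $\varepsilon\ge(c,x)$ and $\delta\ge H-(c,x)$. Hence $\varepsilon+\delta\ge H$, and in b) we let $\beta\to1$.

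Each construction uses orthonormal vectors $w_1,\dots,w_N\perp c$ and ends with the inequality $(c,x)\ge b$. All its other inequalities become equalities at both of the points

$$\frac r{\sqrt N}(w_1+\dots+w_N)\qquad\text{and}\qquad Hc.\tag{8}$$

These points are therefore solutions for $b=0$ and $b=H$ respectively, and their norms are at most $r$. We treat the four classes in turn.

**Case 1: retractions.** Put $g_j=c+\beta w_j$ and $s_j(x)=(g_j,x)-H$ for $j\le N$. Put $g_{N+1}=c$ and $s_{N+1}(x)=(c,x)-b$. Let $M=\{x\mid s(x)\ge0\}$, where $s=(s_1,\dots,s_{N+1})$.

Let $B$ be the matrix of order $N+1$ with $B_{ij}=1$ for $j\le i$ and $B_{ij}=\rho$ for $j>i$. For every $t\in\mathbb R^{N+1}$,

$$2(Bt,t)=(1+\rho)\Bigl(\sum t_j\Bigr)^2+(1-\rho)\sum t_j^2\ \ge\ (1+\rho)\Bigl|\sum t_jg_j\Bigr|^2.\tag{9}$$

A linear complementarity problem with a positive definite matrix, symmetric or not, has exactly one solution [2, Theorem 3.1.6]. So for each $p$ there is a unique $t$ with

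$$t\ge0,\qquad s(p)+Bt\ge0,\qquad(t,\,s(p)+Bt)=0.\tag{10}$$

Define $\psi(p)=p+\sum t_jg_j$.

Since $(g_i,g_j)\ge1\ge B_{ij}$, we have $s(\psi(p))\ge s(p)+Bt\ge0$, so $\psi(p)\in M$. If $p\in M$, then $t=0$. If $t,t'$ correspond to $p,p'$, then (10) gives

$$\bigl(t-t',\,s(p)-s(p')+B(t-t')\bigr)\le0.$$

For $z=\sum(t_j-t'_j)g_j$, this and (9) yield $2(z,p-p')+(1+\rho)|z|^2\le0$, which is (4). Taking $p'\in M$ gives (3).

Suppose now that, for some $k\le N$,

$$(w_k,p)\le0,\qquad(w_k,p)\le(w_j,p)\quad(k<j\le N).\tag{11}$$

Then $s_j(p)\ge s_k(p)$ for all $j>k$, including $j=N+1$. Solve the problem (10) formed from the first $k$ rows and columns, and extend its solution $t$ by zeros. For $j>k$ we have $(Bt)_j=\sum t_i=(Bt)_k$, whence

$$s_j(p)+(Bt)_j\ge s_k(p)+(Bt)_k\ge0.$$

So $t$ solves the full problem. Under (11), therefore, $\psi(p)$ is determined by $p,w_1,\dots,w_k$ and does not depend on $b$.

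Fix $N$ orthonormal vectors orthogonal to $c$. When the method presents $p_k$, take the unused vector whose inner product with $p_k$ is largest in absolute value. Let $w_k$ be this vector, with its sign chosen so that $(w_k,p_k)\le0$. Then (11) holds for $p_k$ whatever the later choices are. All $N$ replies are thus valid for both values of $b$, and a) is proved.

*The system used in the remaining cases.* Take further vectors $w'_1,\dots,w'_N$ such that $c$ and all the $w_k,w'_k$ are orthonormal. Let $m\ge5$ be an integer, to be chosen below. Put $\Delta=\pi/m$, $\omega=\sqrt{1+\beta^2}$, and

$$\hat g_k=\frac{c+\beta w_k}\omega,\qquad u_k(\theta)=\hat g_k\sin\theta+w'_k\cos\theta,\qquad v_k(\theta)=-\hat g_k\cos\theta+w'_k\sin\theta.$$

Write $X=x-Hc$ and $h=(c,X)$. The **$k$-th block** consists of the inequalities

$$f_{kj}(x)=-\bigl(u_k(j\Delta),X\bigr)\le0\qquad(j=0,\dots,m-1).$$

The system consists of blocks $1,\dots,N$ in this order, followed by $f_*(x)=b-(c,x)\le0$. The **$k$-th truncation** retains only blocks $1,\dots,k$. For each type of operator we shall prove the following property.

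(∗) *If $p$ is orthogonal to $w_i,w'_i$ for all $i\ge k$, then the run from $p$ coincides, apart from idle steps, with the run for the $k$-th truncation.*

This suffices. When $p_k$ is presented, choose $w_k,w'_k$ orthogonal to $c$, to $p_1,\dots,p_k$ and to the earlier pairs, which is possible since $n\ge3N+1$. Reply with the truncated run. By (∗), all replies are valid for both values of $b$.

Every step of a truncated run will be a nonnegative combination of vectors $u_i(j\Delta)$ with $i\le k$. Hence $h$ does not decrease, and the run stays orthogonal to the pairs with $i>k$. Along it the omitted functions satisfy

$$f_{ij}\le\max(0,-h)\quad(i>k),\qquad f_*\le\max(0,-h).\tag{12}$$

We now fix $k$ and drop it from $\hat g_k,u_k,v_k$. We denote by $\xi$ the component of $X$ in the plane spanned by $\hat g$ and $w'_k$.

**Case 2: cyclic relaxation.** Choose $m$ so that

$$\eta:=\frac{\pi^2}m\Bigl(\frac12+\frac1\alpha\Bigr)\le1-\beta^2.$$

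By (12) it is enough to show that $h\ge0$ after the first pass through block $k$. The point entering that block is still orthogonal to $w_k,w'_k$. If it has $h\ge0$, there is nothing to prove. Otherwise $h=-\omega\sigma$ with $\sigma>0$, and $\xi=\sigma v(0)=-\sigma\hat g$. We show that the block turns $\xi$ almost into $\sigma\hat g$.

Let $\xi_j$ be the value of $\xi$ after inequality $j$ has been processed, and let $t_j=\max\{0,-(u(j\Delta),\xi_j)\}$ be the residual left in that inequality. Then $\xi_0=\sigma v(0)$, $t_0=0$, $|\xi_j|\le\sigma$, and

$$t_{j+1}\le\max(0,1-\alpha)\,(t_j+\sigma\Delta).$$

Hence $t_j\le\sigma\Delta/\alpha$. Put $\xi_m=\xi_{m-1}$. Since $\xi_{j+1}-\xi_j$ is orthogonal to $v((j+1)\Delta)$,

$$\bigl(\xi_{j+1},v((j+1)\Delta)\bigr)=\cos\Delta\,\bigl(\xi_j,v(j\Delta)\bigr)+\sin\Delta\,\bigl(\xi_j,u(j\Delta)\bigr)\ge\bigl(\xi_j,v(j\Delta)\bigr)-\sigma\Delta^2\Bigl(\frac12+\frac1\alpha\Bigr).$$

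Summing over $j<m$ and using $v(\pi)=\hat g$, we get $(\xi_m,\hat g)\ge(1-\eta)\sigma$. So the block raises $h$ by at least $(2-\eta)\sigma/\omega\ge\omega\sigma$. This proves (∗).

**Case 3: maximal residual.** Put $\tau=\tan2\Delta$, and choose $m$ so that

$$A:=\frac{e^{\pi\tau}}{\cos\Delta}<\beta^{-2}.$$

Replace the functions by $F_{ij}=\gamma^i4^{-j}f_{ij}$ and $F_*=\gamma^{N+1}f_*$, where $\gamma\in(0,1)$ is chosen below. Let $F$ be the maximum of the $F_{ij}$ with $i\le k$. Call an inequality of the truncation **leading** at $x$ if $F_{ij}(x)\ge F(x)/2>0$.

Consider any sequence that starts at a point $p$ as in (∗) and whose steps are nonnegative combinations of the vectors $u_i(j\Delta)$ of leading inequalities. We claim that at all its points

$$F_{ij}\le\tfrac14\max(0,F)\quad(i>k),\qquad F_*\le\tfrac14\max(0,F).\tag{13}$$

The truncated run of type 2) is such a sequence, so (13) implies (∗).

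To prove the claim, define for $0\le\theta\le\pi$

$$\Lambda_\theta(X)=e^{\tau\theta}(v(\theta),X)+K\,(c-w_k/\beta,\,X),\qquad I(X)=\max_\theta\Lambda_\theta(X),$$

where $K=\max_\theta e^{\tau\theta}(v(\theta),-c)\ge1/\omega$. These functions depend only on the components of $X$ along $c,w_k,w'_k$. The choice of $K$ gives $\min_\theta\Lambda_\theta(c)=0$. Therefore $I\ge0$ at the starting point, and $\Lambda_\theta(u_i(j\Delta))\ge0$ for $i<k$. Since $c-w_k/\beta$ is orthogonal to $\hat g$ and $w'_k$, we also have

$$\Lambda_\theta(u(j\Delta))=e^{\tau\theta}\sin(\theta-j\Delta).\tag{14}$$

Suppose inequality $j$ of block $k$ is leading at $x$. We show that every $\theta$ maximizing $\Lambda_\theta(X)$ satisfies $\theta\ge j\Delta$. We may assume $j\ge1$. As $f_{kj}(x)>0$, we can write $\xi=|\xi|\,v(j\Delta-\zeta)$ with $\xi\ne0$ and $0<\zeta<\pi$. The leading property gives $f_{k,j-1}\le f_{kj}/2$, that is,

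$$\frac{\sin(\zeta-\Delta)}{\sin\zeta}\le\frac12.$$

The left side increases on $(0,\pi)$ and equals $1/(2\cos\Delta)>1/2$ at $\zeta=2\Delta$. Hence $\zeta<2\Delta$.

The part of $\Lambda_\theta(X)$ that depends on $\theta$ is $|\xi|e^{\tau\theta}\cos\vartheta$, where $\vartheta=\theta-j\Delta+\zeta$. For $0\le\theta\le j\Delta$ we have $-\pi<\vartheta<2\Delta$. The expression is nonpositive for $\vartheta\le-\pi/2$. It is positive and strictly increasing for $-\pi/2<\vartheta<2\Delta$, because $\tan\vartheta<\tau$ there. Its value at $\theta=j\Delta$ therefore exceeds all earlier values, as required.

By (14), a maximizing $\Lambda_\theta$ is thus nonnegative on the next step of the sequence. Consequently $I$ does not decrease, and $I\ge0$ at all points of the sequence.

Now consider the closed cone $Q=\{X\mid I(X)\ge0,\ h\le0\}$ in the span of $c,w_k,w'_k$. Suppose that $X\in Q$ satisfies all the inequalities of block $k$, and put $s=(\hat g,X)$. Inequalities $0$ and $m-1$ give $0\le(w'_k,X)\le s\tan\Delta$, so $s\ge0$ and $|\xi|\le s/\cos\Delta$. Also

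$$(c-w_k/\beta,\,X)=(\omega^2h-\omega s)/\beta^2\le0.$$

Using $K\ge1/\omega$, we obtain

$$0\le I(X)\le(A-\beta^{-2})s+\omega h/\beta^2.$$

This forces $s=h=0$, and then $X=0$.

By compactness and homogeneity there is therefore $\gamma_0\in(0,1]$, depending only on $\beta$ and $m$, such that $\max_j4^{-j}f_{kj}\ge\gamma_0|h|$ on $Q$. Take $\gamma=\gamma_0/4$. At the points of our sequence with $h<0$ we get $F\ge4\gamma^{k+1}|h|$. Together with (12), this proves (13).

**Case 4: one smooth inequality.** Let $G$ range over all the functions $F_{ij},F_*$ of Case 3, and let $\bar G=\max(0,\max G)$. Put

$$\Phi(z)=\max(0,2z-1)^2,\qquad\nu(x)=\inf\Bigl\{t>0\ \Big|\ \sum_G\Phi(G(x)/t)\le1\Bigr\},\qquad f_1=\nu^2.$$

The function $\nu$ is the gauge of a convex neighbourhood of zero composed with an affine map. It is therefore convex and Lipschitz, and it satisfies $\bar G\le\nu\le2\bar G$.

Where $\nu>0$, it is the unique root of $\sum\Phi(G/t)=1$, and the derivative of this sum in $t$ is negative at the root. By the implicit function theorem $\nu$ is $C^1$ there, and $\nabla\nu$ is a positive combination of those $\nabla G$ for which $G>\nu/2$. So $f_1$ is convex and $C^1$, and $f_1\le0$ defines the same set $M$.

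Define the truncated function in the same way from blocks $1,\dots,k$. Its run uses only leading inequalities, so (13) holds along it. At a point of this run with $F\le0$, both functions vanish. At a point with $F>0$, the omitted terms of the sum vanish nearby by (13), so the two functions agree in a neighbourhood. This proves (∗) and completes the proof of the theorem.

For $\rho=0$, estimate (7) uses only the Fejér inequality. It therefore also holds for (2) with arbitrary finite $n_k$. If the runs are stopped, as in [1], when a convex residual falls below a tolerance, the mean of their endpoints meets the same tolerance. The linear systems of Cases 2 and 3 have $mN+1$ inequalities, with $m$ independent of $N$. They are strictly satisfied by $tc+\sum w'_k$ for large $t$, so Slater's condition does not change the answer for types 1) and 2).

We now indicate the closest earlier work. For $\rho=0$, estimate (7) is the classical subgradient calculation. Process (2) belongs to the family later called hybrid steepest descent [3]. Fejér substitutes for the projection are used in online optimization [4], and (3) is a relative error criterion of the kind studied in [5]. These papers give convergence results and upper bounds for particular methods.

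The lower bound of order $N^{-1/2}$ for a subgradient oracle is due to Nemirovsky and Yudin [6]; for its exact constant see [7]. Our polyhedron in Case 1 is modelled on their maximum of coordinates, and the two ways of choosing hidden vectors are standard [6, 8]. Turning a vector by many short projections is also a familiar device; see [9].

Those lower bounds concern a local, discontinuous oracle, and 3° shows that they need not survive when the oracle returns a feasible point. Nonexpansiveness permits acceleration elsewhere: it allows the fixed-point residual to fall at the optimal order $1/N$ [10, 11]. The obstruction to acceleration for inexact gradients in [12] does not require the oracle to be nonexpansive.

To our knowledge, the exact value $E_\rho$, its validity under (4), and part b) are new. In particular, a retraction may be arbitrarily close to firmly nonexpansive, in the sense of (4), and the order is still $N^{-1/2}$.

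**III.** We finally examine the two restrictions in Theorem 1, namely high dimension and determinism. The dimension required in a) is within one of the least possible.

**Theorem 2.** *If $n<N$, some method with $N$ calls has accuracy $(\varepsilon,0)$ on the class of $\rho$-retractions with $\varepsilon<E_\rho$.*

**Proof.** Consider tuples $y_1=0,y_2,\dots,y_{N+1}$ in the ball $|y|\le r$ such that, with $z_k=y_{k+1}-y_k$,

$$(z_k,y_k)\ge0,\qquad\operatorname{dist}\bigl(y_k,\operatorname{conv}\{y_{k+1},\dots,y_{N+1}\}\bigr)\ge L\qquad(k\le N).\tag{15}$$

By compactness there is a largest $L=L_*$ for which such a tuple exists. Since $|y_{k+1}|^2\ge|y_k|^2+|z_k|^2$, we have $L_*\le r/\sqrt N$.

Suppose equality holds. Then $|z_k|=L_*$ and $|y_j|^2=\sum_{k<j}|z_k|^2$. Thus $y_{k+1}$ is the point of the hull in (15) nearest to $y_k$, so $(y_j-y_{k+1},z_k)\ge0$ for $j>k$. The identity

$$|y_j|^2=\sum_{k<j}|z_k|^2+2\sum_{k<j}(y_j-y_{k+1},z_k)$$

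forces all these inner products to vanish. The $N$ nonzero vectors $z_k$ are then pairwise orthogonal, contrary to $n<N$.

We can therefore choose $L_*<L<r/\sqrt N$. Put $\lambda=L/\sqrt{1-\rho^2}$ and $\varepsilon=(1-\rho)\lambda<E_\rho$. Starting with $P_1=\mathbb R^n$, let $y_k$ be the point of $P_k$ nearest to the origin. Call $\psi$ at $p_k=y_k-\rho\lambda c$, and form the polyhedron

$$P_{k+1}=\{x\in P_k\mid|S(p_k)-x|\le|p_k-x|,\ (c,\psi(p_k)-x)\ge\varepsilon\}.$$

Stop after $N$ calls, or earlier if this set is empty, and output the reply with the least objective value.

If its error exceeded $\varepsilon$, then by 1° the point $\tilde x$ would lie in every $P_k$, so $|y_k|\le r$. By (5), $|y_k-x|\ge L$ for all $x\in P_{k+1}$. The points $y_1,\dots,y_{N+1}$ would then satisfy (15) with $L>L_*$, which is impossible. The theorem is proved.

For ordinary cyclic projections, randomization does not help in high dimension. A randomized method is one that depends measurably on the replies and on a random seed.

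**Theorem 3.** *Let $\varepsilon+\delta<r/\sqrt N$. For all sufficiently large $n$, no randomized method with $N$ calls attains accuracy $(\varepsilon,\delta)$ with probability at least $2/3$ on every problem of type 1) with $\alpha=1$.*

**Proof.** Take $\beta$ and $m$ as in Case 2, with $H>\varepsilon+\delta$. Put $\eta_k=(m+4)^k\eta_0$, where $\eta_0>0$ is so small that $H-\eta_{N+1}>\varepsilon+\delta$. Weaken block $k$ to $f_{kj}\le\eta_k$, and let $b$ be $0$ or $H-\eta_{N+1}$.

Place three groups of inequalities in front of the system and of all its truncations:

- the inequality $(c,x)\ge0$;
- the facets of a cube circumscribed about the ball of radius $r$ in $c^\perp$;
- repeated copies of the list of facets of a polytope lying between the balls of radii $r$ and $2r$ in $c^\perp$.

All these balls are centred at the origin, and the last two groups constrain only the component of $x$ in $c^\perp$. Let $\chi$ denote one pass through the three groups.

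Under repeated passes through its facets, the distance to the polytope decreases to zero, uniformly on the cube by Dini's theorem. With enough copies, the component of $\chi(p)$ in $c^\perp$ therefore has norm at most $3r$ for every $p$. No step lowers $h$. The optimal value is still $b$, and it is attained on the segment joining the points (8).

Every truncation is satisfied on the ball of radius $\eta_1$ about $tc$, for any $t\ge H$. One such centre is within $4r$ of $\chi(p)$. A projection step of length $\ell$ lowers the squared distance to this centre by at least $2\eta_1\ell$. So a truncated run has total length at most $8r^2/\eta_1$ from $\chi(p)$ onward.

Choose the orthonormal pairs $w_i,w'_i$ uniformly at random in $c^\perp$, and answer call $k$ with the run of the $k$-th truncation. Then $\chi(p_k)$ depends only on the seed and the pairs with $i<k$. The $k$-th run depends only on the seed and the pairs with $i\le k$.

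If $z\in c^\perp$ is determined by the seed and the pairs preceding the $i$-th, then the conditional means of $|(w_i,z)|$ and $|(w'_i,z)|$ are at most $|z|/\sqrt{n-2N}$. Apply this to the components in $c^\perp$ of $\chi(p_k)$ and of all later steps, and use Markov's inequality. With probability tending to $1$ as $n\to\infty$, uniformly over methods, the following inner products are at most $\eta_0$ in absolute value for every $k$:

- those of $\chi(p_k)$ with $w_k,w'_k$;
- those of all points of the $k$-th run, from $\chi(p_k)$ onward, with $w_i,w'_i$ for $i>k$.

On this event, the point first entering block $k$ is within $2\eta_0$ of a point orthogonal to $w_k,w'_k$. By Case 2 the original block carries the latter point to $h\ge0$. Projections are nonexpansive, and each weakened projection differs from the original one by at most $\eta_k$. Hence $h\ge-2\eta_0-m\eta_k$ after the block and at all later times.

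It follows that $f_{ij}\le4\eta_0+m\eta_k\le\eta_i$ for $i>k$, and that $(c,x)\ge H-\eta_{N+1}$, whenever these inequalities are tested. The replies are thus valid for both values of $b$, and one output cannot be accurate for both problems. The two success probabilities, averaged over the pairs, sum to at most $1+o(1)$, which is less than $4/3$ for large $n$. The theorem is proved.

We have not decided the case $n=N$ of Theorem 1 a), or the least dimension for b). The two simultaneous operators of [1] are covered for smooth systems, through type 3), but not when the system is known to be linear.

## REFERENCES CITED

1. I. I. Eremin, Vl. D. Mazurov, Dokl. Akad. Nauk SSSR, **170**, No. 1, 57 (1966).
2. R. W. Cottle, J.-S. Pang, R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.
3. I. Yamada, N. Ogura, Numer. Funct. Anal. Optim., **25**, 619 (2004).
4. D. Garber, B. Kretzu, *New projection-free algorithms for online convex optimization with adaptive regret guarantees*, COLT, 2022.
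5. A. A. Aguiar, O. P. Ferreira, L. F. Prudente, *Subgradient method with feasible inexact projections for constrained convex optimization problems*, arXiv:2006.08770.
6. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
7. Y. Drori, M. Teboulle, Math. Program., **160**, 321 (2016).
8. B. Woodworth, N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NIPS, 2016.
9. H. S. Hundal, Nonlinear Anal., **57**, 35 (2004).
10. F. Lieder, Optim. Lett., **15**, 405 (2021).
11. J. Park, E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, ICML, 2022.
12. O. Devolder, F. Glineur, Yu. Nesterov, Math. Program., **146**, 37 (2014).
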